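# Storage capacity of an associative memory with extensively many finite limit cycles: a rigorous analysis without the Maxwell construction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a Hebbian network of $N$ spins that stores $\alpha N$ random binary patterns in cycles of length $l$. The dynamics is synchronous, has zero temperature and starts at a stored pattern, and $N\to\infty$ is taken before $t\to\infty$. Mimura, Kawamura and Okada obtained a capacity $\alpha_l^{\rm M}$ by assuming an exactly periodic state and the Maxwell construction. We make neither assumption and prove that their answer is not exact. The true capacity satisfies $\alpha_c(l)>\alpha_l^{\rm M}$ for every $l\ge15$. As $l\to\infty$,
$$\alpha_c(l)=\alpha_*-(\kappa+o(1))U_*^l,$$
with explicit constants $\alpha_*\approx0.269$, $U_*\approx0.506$ and $\kappa\approx0.352$. The Maxwell construction gives $0.538$ in place of $\kappa$.

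For short cycles we prove $\alpha_c(l)\ge0.180,\ 0.221,\ 0.243,\ 0.255,\ 0.265$ for $l\ge2,3,4,5,7$, respectively. For every $l\ge3$ and $\alpha\le1/5$, the cycle is retrieved at all times but the state does not become periodic.

## 1. Introduction

Correlation-type associative memories have mostly been studied by the methods of statistical physics. The replica method gives the capacity $0.138$ for the Hopfield model [1,2]. The self-consistent signal-to-noise analysis (SCSNA) of Shiino and Fukai gives the same value, once a self-interaction is removed by the Maxwell rule [3]. Gardner, Derrida and Mottishaw described the transient dynamics by path integrals [4]. Rigorous linear capacity bounds, beginning with Newman's [5], use an energy function, which asymmetric networks lack.

For a single long sequence, Düring, Coolen and Sherrington found that the retarded self-interaction vanishes and that the capacity is $0.269$ [6]. Kawamura and Okada obtained the corresponding transient recursion [7].

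Mimura, Kawamura and Okada then treated extensively many cycles of a fixed length $l$, where the self-interaction survives [8]. They derived the effective single-spin process by a saddle-point calculation. To solve it at zero temperature, they assumed that every spin becomes exactly $l$-periodic and applied the Maxwell construction. The result agreed with the SCSNA, and they concluded that the SCSNA is exact in the stationary state.

Path-integral calculations have recently been extended to general dynamical attractors [9] and to dense sequence memories [10]. They do not re-examine the two assumptions of [8], and we know of no rigorous result on the capacity of that model. There are reasons to doubt periodicity. Sufficiently asymmetric spin glasses are observed not to freeze at zero temperature [11], and mean-field theory for diluted rate networks predicts chaotic retrieval states that change the capacity [12].

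In this paper we analyze the long-time dynamics of the model of [8] without either assumption.

- Theorem 1 gives explicit lower bounds on the capacity for all $l\ge2$, and shows that it exceeds the value of [8] for all $l\ge15$.
- Theorem 2 disproves periodicity for all $l\ge3$ at loads up to $1/5$.
- Theorem 3 determines the leading dependence on $l$, for large $l$, of the capacity and of the long-time overlap. Both differ from the SCSNA.

The finite-time equations are those of [8], and we justify them by a known limit theorem [13,14]. The new part is their control uniformly in time. The effective spin is a monotone function of its inputs, so Gaussian isoperimetry [15] turns the Maxwell rule into an inequality. In addition, spin flips create fresh noise, which sustains further flips.

## 2. Definitions

Fix $l\ge2$ and $0<\alpha\le1$. The components $\xi_i^{\nu,\mu}$, with $i\le N$, $\nu\le P$ and $\mu\in\mathbb Z/l\mathbb Z$, are independent uniform signs, and $lP/N\to\alpha$. The network is
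$$J_{ij}=\frac1N\sum_{\nu,\mu}\xi_i^{\nu,\mu+1}\xi_j^{\nu,\mu},\qquad h(t)=J\sigma(t),\qquad \sigma_i(t+1)=\operatorname{sgn}h_i(t),$$
with $\sigma(0)=\xi^{1,0}$ and $\operatorname{sgn}0=1$. The symbol $\equiv$ means congruence modulo $l$.

We shall see that the overlap $N^{-1}\xi^{1,t}\cdot\sigma(t)$ has a deterministic limit $m_t$. The capacity $\alpha_c(l)$ is the supremum of those $\bar\alpha\le1$ for which $\inf_t m_t>0$ at every load $\alpha<\bar\alpha$.

We use the functions
$$M(a)=\operatorname{erf}\frac a{\sqrt2},\quad D(a)=\sqrt{\frac2\pi}\,e^{-a^2/2},\quad U(a)=\frac{aD(a)}{M(a)},\quad A(a)=\frac{M(a)^2}{a^2}-D(a)^2 .$$
Let $a$ be the ratio of the signal to the standard deviation of the noise. The stationary equations of [8] then read $m=M(a)$ and $A(a)=\alpha(1+U(a)^l)/(1-U(a)^l)$. They predict the capacity
$$\alpha_l^{\rm M}=\max_{a>0}A(a)\,\frac{1-U(a)^l}{1+U(a)^l}.\tag{1}$$

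Since $V:=1/U=\sum_{k\ge0}a^{2k}/(2k+1)!!$, the function $U$ decreases from $1$ to $0$. Moreover $A'=2aD^2[1-V(V-1)/a^2]$, and $V(V-1)/a^2$ is a power series in $a^2$ with positive coefficients and constant term $1/3$. Hence $A$ has exactly one critical point $a_*$, a nondegenerate maximum. Numerically,
$$a_*\approx1.3880,\qquad \alpha_*:=A(a_*)\approx0.26906,\qquad U_*:=U(a_*)\approx0.50624 .$$
A maximizer in (1) satisfies $0\le a-a_*=O(U_*^{l/2})$, so
$$\alpha_l^{\rm M}=\alpha_*-(2\alpha_*+o(1))U_*^l.\tag{2}$$

## 3. Path-integral analysis

The effective spin of [8], measured relative to the pattern being retrieved, is
$$\sigma_0=1,\qquad \sigma_{t+1}=\operatorname{sgn}(x_t+Y_t),\qquad x_t=m_t+\phi_t,\qquad Y_t=\sum_{s<t}\Gamma(t,s)\sigma_s.\tag{3}$$
Here $\phi$ is a centered Gaussian process with covariance $R$, and
$$m_t=E\sigma_t,\qquad C(t,s)=1_{t\equiv s}\,E\sigma_t\sigma_s,\qquad G(t,s)=\frac{\partial E\sigma_t}{\partial\theta_s}\Big|_{\theta=0},$$
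$$\Gamma=\alpha\sum_{k\ge1}G^{kl-1},\qquad R=\alpha\sum_{j,k\ge0,\ j\equiv k}G^jC(G^T)^k.\tag{4}$$
The field $\theta_s$ is added to $x_s$ with $m,\Gamma,R$ held fixed. Since $G$ is strictly lower triangular, these equations are a recursion in $t$.

**Proposition 1.** *Fix $l$, $\alpha$ and $t$. As $N\to\infty$, the empirical law over $i$ of $(\xi_i^{1,s}\sigma_i(s),\,\xi_i^{1,s+1}h_i(s))_{s\le t}$ converges weakly, in probability, to the law of $(\sigma_s,\,x_s+Y_s)_{s\le t}$. Also $N^{-1}\sigma(t)\cdot\sigma(s)\to C(t,s)$ in probability.*

The proof is in Appendix A. We now collect the properties of (3) that we need. Put
$$\tau_t^2=R(t,t),\qquad a_t=m_t/\tau_t,\qquad d_t^2=\operatorname{Var}(G\phi)_t,\qquad H=(1-G^l)^{-1}.$$
Let $\mathcal F_t$ be generated by $\phi_0,\dots,\phi_t$. The fresh parts of the noise and of the spin are measured by
$$\iota_t^2=\operatorname{Var}(\phi_t\mid\mathcal F_{t-1}),\qquad e_0=1,\qquad e_{t+1}=E\operatorname{Var}(\sigma_{t+1}\mid\mathcal F_{t-1}).$$
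Note that $\sigma_0,\dots,\sigma_t$ and $Y_t$ are $\mathcal F_{t-1}$-measurable.

Regrouping (4) in two ways gives
$$R=\alpha\sum_{j=0}^{l-1}G^jHCH^T(G^T)^j\succeq\alpha HCH^T,\tag{5}$$
$$R=\alpha C+GRG^T+G\Gamma C+(G\Gamma C)^T.\tag{6}$$
In particular,
$$\tau_t^2=\alpha+d_t^2+2(G\Gamma C)(t,t).\tag{7}$$

**Lemma 1.**

*(a) We have $\iota_t^2\ge\alpha e_t>0$, and $C(t,s)\le1-e_t/2$ for $s<t$.*

*(b) The entries of $G$ and $\Gamma$ are nonnegative. The spin $\sigma_{t+1}$ is a nondecreasing function of the $x_s$ with $s\le t$ and $s\equiv t$, and depends on no others.*

*(c) If $\iota_t\ge\iota>0$ and $|Y_t|\le\gamma$, then with $w=1-M^2$,*
$$e_{t+1}\ge E\,w\Big(\frac{|X|+\gamma}{\iota}\Big),\qquad X\sim N(1,\tau_t^2-\iota^2).$$

*Proof.* (a) Let $y$ be supported on $[0,t]$ with $y_t=1$. Then $y^TCy\ge E(\sum_{s\equiv t}y_s\sigma_s)^2\ge e_t$, which gives the bound on $C(t,s)$. The vector $H^Ty$ has the same form as $y$, so (5) gives $\iota_t^2=\min_y y^TRy\ge\alpha e_t$. Also $\iota_t>0$ implies $e_{t+1}>0$. By induction $R$ is nondegenerate, and so the derivatives defining $G$ exist.

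(b) Suppose that for $t'\le t$ the entries $G(t',s)$ are nonnegative and vanish unless $s\equiv t'-1$. Then $\Gamma(t',s)$ is nonnegative and vanishes unless $s\equiv t'+1$. The claim about $\sigma_{t+1}$ follows from (3), and it implies the hypothesis for row $t+1$.

(c) Write $x_t=X'+\iota g$, where $g$ is standard Gaussian and independent of $(X',\mathcal F_{t-1})$. Conditioning also on $X'$ can only decrease the mean conditional variance. Thus $e_{t+1}\ge Ew((X'+Y_t)/\iota)\ge Ew((|X'|+\gamma)/\iota)$. The last integrand decreases in $|X'|$, so its expectation decreases when the mean of $X'$ is moved from $m_t$ to $1$. ∎

We often use Gaussian integration by parts: if $Z$ is centered and jointly Gaussian with $\phi$, then
$$E[Z\sigma_t]=E[Z(G\phi)_t].\tag{8}$$

The Maxwell construction computes the overlap as though $Y_t$ were absent. The next lemma is the rigorous replacement.

**Lemma 2.** *Let $a\ge0$.*

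*(a) If $a_s\ge a$ for all $s\le t$, then $m_{t+1}\ge M(a)$. In particular, all $m_t$ are nonnegative.*

*(b) If $m_t\ge M(a)$, then $E[g\sigma_t]\le D(a)$ for every standard Gaussian variable $g$, and $d_t\le D(a)$.*

*Proof.* (a) Let $F(x_0,\dots,x_t)$ be the value of $\sigma_{t+1}$ when (3) is run with the same $\Gamma$ but with $\sigma_0=0$. Then $F$ is nondecreasing, $F$ is odd almost everywhere, and $\sigma_{t+1}\ge F(m+\phi)$.

Write $\phi_s=\langle z_s,\mathbf g\rangle$, where $\mathbf g$ is a standard Gaussian vector and $|z_s|=\tau_s$. The set $B=\{\mathbf g:F(\phi)=1\}$ has measure $1/2$. Moving $\mathbf g$ a distance at most $a$ changes $\phi_s$ by at most $a\tau_s\le m_s$. Hence $F(m+\phi)=1$ on the $a$-neighborhood of $B$. By the Gaussian isoperimetric inequality [15], the $a$-neighborhood of a set of measure $1/2$ has measure at least $(1+M(a))/2$.

(b) We have $E[g\sigma_t]\le E|g+a|-aM(a)=D(a)$. For the last claim take $g=(G\phi)_t/d_t$ and use (8). ∎

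## 4. The stationary state

### Bounds uniform in time

Let $a\ge1$ and $0<u<1$. Write $M=M(a)$, $D=D(a)$ and $U_0=\sqrt{2/(\pi\alpha)}\,e^{-1/(2\alpha)}$. Consider the conditions
$$\alpha\Big(1+\frac{2\bar q\,u^l}{1-u^l}\Big)\le A(a),\tag{I}$$
$$Mu(1-u^l)\ge aD+\alpha u^l+\frac{u^{l-1}}{5aM},\tag{II}$$
$$\frac{u^{l-1}}{1-u^l}\le\frac{U_0}3.\tag{III}$$
The equations of [8] are (I) with equality, $\bar q=1$ and $Mu=aD$.

**Proposition 2.** *Suppose that either (I) and (II) hold with $\bar q=1$, or (I)–(III) hold with $\bar q=1-e^{-1/\alpha}/(4\pi)$. Then $m_t\ge M$ and $C(t,s)\le\bar q$ for all $s<t$.*

*Proof.* Put $\gamma=\alpha u^{l-1}/(1-u^l)$ and $n=Hm$. Condition (II) says
$$u(1-u^l)(M-\gamma)\ge aD+\frac{u^{l-1}}{5aM},\tag{9}$$
so $\gamma<M$. We prove by induction that
$$m_s\ge M,\qquad (Gn)_s\le uM,\qquad \tau_s\le M/a.$$
In the second case we also prove $e_s\ge\iota^2/\alpha$, where $\iota=\alpha U_0/2$.

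These statements hold at $s=0$. Assume them for $s\le t$. On this time range $n\ge m\ge M$. Hence the row sums of $G$ are at most $u$, and $|Y_t|\le\gamma$. Also $Gn\le un$, so $n=m+G^ln$ gives $n_t\le m_t/(1-u^l)$.

*Step 1: the overlap.* Lemma 2(a) gives $m_{t+1}\ge M$.

*Step 2: the response.* On the times $s\le t$ with $s\equiv t$ we have $C\succeq mm^T$, and so $R\succeq\alpha nn^T$ by (5). On these times we may therefore write
$$\phi_s=\sqrt\alpha\,n_sZ+\tilde\phi_s,\tag{10}$$
where $Z$ is standard Gaussian and independent of the Gaussian vector $\tilde\phi$. By (8), $E[Z\sigma_{t+1}]=\sqrt\alpha\,(Gn)_{t+1}$.

Put $g=\phi_t/\tau_t$. Then $Z=rg+\sqrt{1-r^2}\,g'$, where $g'$ is standard Gaussian and independent of $g$, and $r=\sqrt\alpha\,n_t/\tau_t\ge\sqrt\alpha\,a$. We bound the two components separately.

Since $\sigma_{t+1}\ge\operatorname{sgn}(x_t-\gamma)$, we have $m_{t+1}\ge M(a')$ with $a'=\max\{a,(m_t-\gamma)/\tau_t\}$. The function $xD(x)$ is maximal at $1$ and decreases afterwards. By Lemma 2(b),
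$$\frac{E[g\sigma_{t+1}]}{\tau_t}\le\frac{a'D(a')}{m_t-\gamma}\le\frac{aD}{m_t-\gamma}.$$
On the event $|x_t|>\gamma$ the spin equals $\operatorname{sgn}x_t$, and $x_t$ is independent of $g'$. Hence
$$E[g'\sigma_{t+1}]\le\sqrt{2/\pi}\;P(|x_t|\le\gamma)\le\frac{\sqrt{2/\pi}\,D(1)\,\gamma}{m_t-\gamma}\le\frac{2\gamma}{5(M-\gamma)}.$$
Using $\sqrt{\alpha(1-\alpha a^2)}\le1/(2a)$ and $m_t/(m_t-\gamma)\le M/(M-\gamma)$, we obtain
$$(Gn)_{t+1}\le\frac{MaD+u^{l-1}/(5a)}{(1-u^l)(M-\gamma)}\le uM,$$
where the last step is (9). In particular, row $t+1$ of $G$ has sum at most $u$.

*Step 3: the spin flips (second case only).* By (I), $\alpha\le\alpha_*$, so $U_0<1/4$ and $\iota<0.034$. The entries of $C$ are nonnegative, since $E\sigma_s\sigma_{s'}\ge2M-1>0$. Thus $\alpha\le\tau_t^2\le M(1)^2<1/2$.

The density $p$ of the variable $X$ in Lemma 1(c) is therefore convex on $[-1/4,1/4]$. On this interval,
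$$p(x)+p(-x)\ge2p(0)\ge U_0\exp\Big(-\frac{\iota^2}{2\alpha(\alpha-\iota^2)}\Big)\ge0.99\,U_0.$$
Condition (III) says $\gamma\le2\iota/3$, so $e_{t+1}\ge0.99\,U_0\,\iota\int_{2/3}^7w$. Since $\int_0^\infty w=2/\sqrt\pi$ and $M(\cdot)$ is concave on $[0,\infty)$,
$$\int_{2/3}^7w\ge\frac2{\sqrt\pi}-\frac23+\frac29M(2/3)^2-10^{-6}>0.51 .$$
Hence $e_{t+1}\ge U_0\iota/2=\iota^2/\alpha=e^{-1/\alpha}/(2\pi)$. By Lemma 1(a), $C(t+1,s)\le\bar q$ for $s\le t$.

*Step 4: the noise.* By (7), Lemma 2(b) and (I),
$$\tau_{t+1}^2\le\alpha+D^2+2u\gamma\bar q\le A(a)+D^2=M^2/a^2 .$$
This closes the induction. ∎

Appendix B supplies values of $(a,u)$ that satisfy the conditions. They give the following two theorems.

**Theorem 1.** *For every $l\ge15$ we have $\alpha_c(l)>\alpha_l^{\rm M}$. In addition, each lower bound in the table holds for the stated $l$ and for all larger $l$. At loads up to that bound, $m_t\ge0.85$ for all $t$.*

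| $l$ | 2 | 3 | 4 | 5 | 7 |
|---|---|---|---|---|---|
| lower bound on $\alpha_c(l)$ | 0.180 | 0.221 | 0.243 | 0.255 | 0.265 |
| $\alpha_l^{\rm M}$, for comparison | 0.1998 | 0.2310 | 0.2477 | 0.2571 | 0.2654 |

**Theorem 2.** *Let $l\ge3$ and $\alpha\le1/5$, or let $l\ge5$ and $\alpha\le0.255$. For all $s\ne t$, the limiting fraction of sites with $\sigma_i(t)\ne\sigma_i(s)$ is at least $e^{-1/\alpha}/(8\pi)$. In contrast, for $l=2$ and $\alpha\le0.18$, we have $C(t+2,t)\to1$ as $t\to\infty$.*

The limiting fraction is $(1-C(t,s))/2$, so only the statement about $l=2$ needs a further argument. In that case $J$ is symmetric, and we use the Lyapunov function of parallel dynamics [16]. The quantity $N^{-1}\sigma(t+1)\cdot J\sigma(t)$ is bounded by $\|J\|$, which is $O(1)$ with high probability. Its increment is $2N^{-1}\sum_i|h_i(t)|\,1\{\sigma_i(t+1)\ne\sigma_i(t-1)\}$. By Proposition 1,
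$$\sum_tE\big[\min(|x_t+Y_t|,1)\,1\{\sigma_{t+1}\ne\sigma_{t-1}\}\big]<\infty .$$
By (10) and Lemma 1(b), $x_t+Y_t$ increases in $Z$ with slope at least $\sqrt\alpha M$. Hence $P(|x_t+Y_t|\le\delta)=O(\delta)$ uniformly in $t$. It follows that $P(\sigma_{t+1}\ne\sigma_{t-1})\to0$.

### Long cycles

We now compute the leading dependence on $l$. The reference dynamics is the recursion for an infinite sequence [6,7],
$$f_\alpha(a)=\frac{M(a)}{\sqrt{\alpha+D(a)^2}} .$$
This map increases in $a$ and decreases in $\alpha$. For $a>0$, $f_\alpha(a)-a$ has the sign of $A(a)-\alpha$.

Let $p_t$ be the conditional density of $x_t$ given $\mathcal F_{t-1}$. Let $\gamma_t$ be the largest row sum of $\Gamma$ up to time $t$. For $z>1$ we use the submultiplicative norm $\|B\|_z=\sup_t\sum_s|B(t,s)|z^{t-s}$.

**Lemma 3.** *Fix $\alpha_0\in(0,1)$. There are $\zeta<1$, $z>1$ and $\iota>0$ such that, for all large $l$, all $\alpha\in[\alpha_0,1]$ and all $t$,*
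$$\|G\|_z\le\zeta,\qquad \iota_t\ge\iota,\qquad \alpha_0/2\le\tau_t^2\le2 .$$
*With constants depending only on $\alpha_0$, we have $\gamma_t=O(\zeta^l)$ and*
$$P(\sigma_{t+1}\ne\operatorname{sgn}x_t)=O(\gamma_t),\qquad G(t+1,t)=D(a_t)/\tau_t+O(\gamma_t),\tag{11}$$
$$G(t+1,s)\le\iota^{-1}(\Gamma G)(t,s)\quad(s<t),\tag{12}$$
$$\tau_{t+1}^2=\alpha+D(a_t)^2+O(\zeta^l),\qquad a_{t+1}=f_\alpha(a_t)+O(\zeta^l).\tag{13}$$

To identify the error term, fix $a\ge a_*$. Let $Q(r)=E[\operatorname{sgn}(a+g)\operatorname{sgn}(a+g')]$, where $g,g'$ are standard Gaussians with correlation $r$. Then
$$Q(-1)=2M(a)-1>0,\qquad Q(1)=1,\qquad Q'(r)=\frac{2e^{-a^2/(1+r)}}{\pi\sqrt{1-r^2}} .$$
The derivative is positive and increases to infinity on $[0,1)$. Hence $Q(r)-r$ has exactly one zero $q=q(a)$ in $[-1,1)$. This zero lies in $(0,1)$, and the sign changes there from positive to negative. The equation $q=Q(q)$ is the zero-temperature form of the equation for the persistent correlation in [6]. Define
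$$b(a)=M\Big(a\sqrt{\frac{1-q}{1+q}}\Big),\qquad \lambda(a)=q-b(a)\Big(aD(a)+\frac{M(a)}{a^2}\Big).\tag{14}$$
Clearly $b>0$ and $\lambda<1$. The periodic ansatz corresponds to the unstable solution $q=1$, which would give $b=0$ and $\lambda=1$.

**Lemma 4.** *Fix $a\ge a_*$, and put $v=U(a)^l$ and $\eta=l^{-2}$. Suppose that $|\alpha-A(a)|\le\eta$ and $t\ge3l$. Suppose also that $a_s\ge a-\eta$ for all $s\le t$, and $a_s\le a+\eta$ for $t-3l\le s\le t$. Then, as $l\to\infty$, uniformly in such $\alpha$ and $t$,*
$$m_{t+1}=M(a_t)+A(a)b(a)v+o(v),$$
$$a_{t+1}=f_{\alpha'}(a_t)\quad\text{with}\quad\alpha'=\alpha+2A(a)\lambda(a)v+o(v).$$

Both lemmas are proved in Appendix C. They lead to our main result.

**Theorem 3.**

*(a) Fix $\alpha<\alpha_*$, and let $a>a_*$ solve $A(a)=\alpha$. As $l\to\infty$, both $\liminf_t m_t$ and $\limsup_t m_t$ equal*
$$M(a)+\alpha\Big(b(a)-\frac{2\lambda(a)D(a)}{|A'(a)|}+o(1)\Big)U(a)^l .$$

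*(b) Let $\kappa=2\alpha_*\lambda(a_*)$ and $\varepsilon>0$. For all large $l$:*

- *if $\alpha\le\alpha_*-(\kappa+\varepsilon)U_*^l$, then $m_t\ge M(a_*)$ for all $t$;*
- *if $\alpha_*-(\kappa-\varepsilon)U_*^l\le\alpha\le1$, then $m_t\to0$.*

*In particular, $\alpha_c(l)=\alpha_*-(\kappa+o(1))U_*^l$, with $\kappa<2\alpha_*$.*

The equations of [8] give the formula in (a) with $b=0$ and $\lambda=1$. They therefore underestimate the overlap at each fixed $\alpha<\alpha_*$ once $l$ is large. At $a_*$ one finds $q\approx0.884$, $b\approx0.269$ and $\lambda\approx0.654$. Thus $\kappa\approx0.352$, against $2\alpha_*\approx0.538$ in (2).

*Proof.* (a) We have $f_\alpha(a)=a$, $0<f_\alpha'(a)<1$, and $f_\alpha(x)<x$ for $x>a$. Also $a_0=\alpha^{-1/2}>a$. By (13), for large $l$ we have $a_t\ge a-\eta$ at all times and $a_t\le a+\eta$ at all late times.

Lemma 4 therefore applies at all late times. Compare with the monotone iterations of $f_{\alpha^\pm}$, where $\alpha^\pm=\alpha+(2\alpha\lambda\pm\varepsilon)v$ and $\varepsilon>0$ is arbitrary. Every limit point of $a_t$ lies between the roots of $A=\alpha^\pm$ near $a$, so it equals $a-2\alpha\lambda v/|A'(a)|+o(v)$. The formula for $m_{t+1}$ in Lemma 4 gives the claim.

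(b) Theorem 1 covers $\alpha\le1/5$, since $M(a_*)<0.85$. We use Lemma 3 with $\alpha_0=1/5$. We claim that $a_t\ge a_*$ at all times in the first case, and $a_t\le1/2$ at all late times in the second.

If $|\alpha-\alpha_*|>\eta^3$, this follows directly from (13), because $\zeta^l=o(\eta^3)$. Otherwise $a_{t+1}=f(a_t)+O(\eta^3)$ with $f=f_{\alpha_*}$, and $x-f(x)$ is comparable to $(x-a_*)^2$ on $[1/2,4]$. This has two consequences. Once $a_s\le a_*-\eta$, it remains so. A step that ends within $\eta$ of $a_*$ has length $O(\eta^2)$. Since $l\eta^2=o(\eta)$, Lemma 4 applies with $a=a_*$ whenever $|a_t-a_*|\le\eta/2$.

In the first case $\alpha'\le\alpha_*$ at such times. Hence $a_t\in[a_*,a_*+\eta/2]$ implies $a_{t+1}\ge f(a_*)=a_*$. If $a_t$ is larger, then $a_{t+1}\ge f(a_*+\eta/2)-O(\eta^3)>a_*$. So $a_t\ge a_*$ for all $t$, and Lemma 2(a) gives $m_t\ge M(a_*)$.

In the second case $\alpha'\ge\alpha_*+\varepsilon v/2$ at such times. Every step with $a_t\ge1/2$ then decreases $a_t$ by at least a positive amount independent of $t$. Since $A(1/2)<0.1$, the sequence eventually stays in $[0,1/2]$.

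It remains to show $m_t\to0$ in this case. At late times $\tau_t^2\ge1/4+D(1/2)^2-O(\zeta^l)$, so $D(0)/\tau_t<0.93$. Let $\tilde\sigma$ solve (3) with $\tilde\sigma_0=0$ and with $x$ replaced by $\phi$, keeping $\Gamma$ and $R$. Then $E\tilde\sigma_s=0$ and $\tilde\sigma_s\le\sigma_s$.

Replace first $x_t$ by $\phi_t$, and then $Y_t$ by $(\Gamma\tilde\sigma)_t$. Since $2p_t\le\iota^{-1}$ and $|p_t'|\le\iota^{-2}$, we get
$$m_{t+1}\le2E\int_0^{m_t}p_t(y-Y_t)\,dy+\iota^{-1}(\Gamma m)_t\le(0.93+O(\zeta^l))\,m_t+\iota^{-1}(\Gamma m)_t .$$
Because $\|\Gamma\|_z=O(\zeta^l)$ with $z>1$, we have $\limsup(\Gamma m)_t\le O(\zeta^l)\limsup m_t$. For large $l$ this forces $\limsup m_t=0$. ∎

## 5. Conclusions

We have controlled the zero-temperature dynamics of the finite-cycle model uniformly in time, after the limit $N\to\infty$. For $l\ge3$ and $\alpha\le1/5$, the network retrieves its cycle while a positive fraction of the spins changes from each period to the next.

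For long cycles these changes help in two ways. They reduce the correlation of the crosstalk with its value one period earlier from $1$ to $q$. They also allow the self-interaction to correct errors, which produces the term $b$. Together the two effects remove about 35% of the capacity loss that the SCSNA attributes to the finite cycle length.

Several questions remain open. We have not decided whether $\alpha_c(l)>\alpha_l^{\rm M}$ for $2\le l\le14$. In the retrieval phase we locate the limit points of $m_t$ for large $l$, but do not prove convergence. We make no claim about time scales that grow with $N$.

## Appendix A: Derivation of the order parameter equations

We use the master theorem for tensor programs. It is due to Yang for Gaussian matrices [13, Theorem 2.10], and to Golikov and Yang for non-Gaussian matrices [14]. We need the following case.

Start from independent standard Gaussian vectors in $\mathbb R^N$ and independent $N\times N$ matrices with i.i.d. uniform entries $\pm N^{-1/2}$. Perform a fixed number of operations. Each is a multiplication by one of the matrices or its transpose, or a smooth coordinatewise map whose derivatives of all orders are polynomially bounded. Then the coordinate average of any such map of the resulting vectors converges almost surely to its expectation under these rules:

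- The initial vectors become independent standard Gaussians, and coordinatewise maps act on the limit variables.
- A product $Wx$ becomes $\hat Z^{Wx}+\sum_yZ^y\,E[\partial Z^x/\partial\hat Z^{W^Ty}]$, where $Z^x$ is the limit variable of $x$ and the sum runs over earlier products $W^Ty$.
- The $\hat Z^{Wx}$ are centered Gaussians with covariance $E[Z^xZ^{x'}]$. Families belonging to different matrices are independent of each other and of the initial variables. Here $W$ and $W^T$ count as different.

*Representation.* Take independent Gaussian vectors $g^\mu,g$ and matrices $W_\mu$, and set $\xi^{1,\mu}=\operatorname{sgn}g^\mu$. Let $\pi\in\{0,1\}^N$ mark the $P-1$ smallest coordinates of $g$. Outside $o(N)$ sites, $\pi_i=1\{g_i<c\}$, where $c$ is the Gaussian $\alpha/l$-quantile. We use the marked rows of $\sqrt NW_\mu$ as the remaining patterns. Then
$$h(t)=\sum_\mu\xi^{1,\mu+1}\,\frac{\xi^{1,\mu}\cdot\sigma(t)}N+\sum_\mu W_{\mu+1}^Ty^\mu(t),\qquad y^\mu(t)=\pi\odot W_\mu\sigma(t),$$
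where $\odot$ is the coordinatewise product.

*The smoothed network.* Replace every sign by $\tanh(\cdot/\epsilon)$, replace $\pi$ by $(1+\tanh((c-g)/\epsilon))/2$, and successively replace each overlap by its deterministic limit. The master theorem now applies.

Let $S_t$ be the limit spin and $\phi_t=\sum_\mu\hat Z^{W_{\mu+1}^Ty^\mu(t)}$. Put $C(t,s)=ES_tS_s$ and $G(t,s)=E\,\partial S_t/\partial\phi_s$. With independent $\chi^\mu\sim N(0,C)$, the rules give
$$y^\mu=\pi(\chi^\mu+Gy^{\mu-1})=\sum_{k\ge0}\pi^{k+1}G^k\chi^{\mu-k}.$$
The crosstalk is therefore $\phi+\Gamma S$, where
$$\Gamma=l\sum_{k\equiv-1}E[\pi^{k+1}]G^k,\qquad \operatorname{Cov}\phi=l\sum_{j\equiv k}E[\pi^{j+k+2}]G^jC(G^T)^k .$$
By induction, $S_t$ is an odd function of $g^t$ and $(\phi_s)_{s\equiv t-1}$, and these $l$ groups of variables are independent. Thus only the overlap with $\xi^{1,t}$ survives, and $C(t,s)=0$ unless $t\equiv s$. Multiplying $S_t$ by $\operatorname{sgn}g^t$ and $\phi_t$ by $\operatorname{sgn}g^{t+1}$ changes neither $G$ nor the law of $\phi$.

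As $\epsilon\to0$, we have $lE\pi^k\to\alpha$. By induction on $t$, the kernels and the joint law converge to those of (3) and (4). Indeed, the limiting field has no atom at zero and the limiting $R$ is nondegenerate, both by Lemma 1(a). The spins therefore converge in joint law with $\phi$, and (8) gives the convergence of $G$.

*Removal of the smoothing.* Call two vectors close if their mean squared difference tends to zero in probability as $N\to\infty$ and then $\epsilon\to0$. The original and smoothed spins are close at time $0$. Suppose that they are close at time $t$.

The norms $\|W_\mu\|$ are bounded with high probability. The error from $\pi$ vanishes by Cauchy–Schwarz, because the smoothed vectors $W_\mu\sigma(t)$ have limiting fourth moments that stay bounded as $\epsilon\to0$. Hence the fields are close.

The next spins can differ appreciably only where the fields differ by more than $\delta$, or where the smoothed field lies in $[-2\delta,2\delta]$. The first set of sites has vanishing density. The limiting density of the second tends to zero with $\delta$. So the spins are close at time $t+1$, which proves Proposition 1. ∎

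## Appendix B: Verification of conditions (I)–(III)

All three conditions become weaker as $l$ increases. For fixed $\bar q$, (I) and (II) also become weaker as $\alpha$ decreases.

**The table in Theorem 1.** Take $\bar q=1$ and the following values.

| $l$ | $\alpha$ | $a$ | $u$ | (I), left | (I), right | (II), left | (II), right |
|---|---|---|---|---|---|---|---|
| 2 | 0.180 | 2.10 | 0.243 | 0.20259 | 0.20310 | 0.22048 | 0.21936 |
| 3 | 0.221 | 1.80 | 0.348 | 0.24045 | 0.24094 | 0.30938 | 0.30803 |
| 4 | 0.243 | 1.65 | 0.403 | 0.25617 | 0.25639 | 0.35355 | 0.35269 |
| 5 | 0.255 | 1.55 | 0.443 | 0.26385 | 0.26389 | 0.38269 | 0.38203 |
| 7 | 0.265 | 1.45 | 0.482 | 0.26822 | 0.26826 | 0.40863 | 0.40798 |

In every row $M(a)\ge M(1.45)>0.85$.

**The case $l\ge15$ of Theorem 1.** Let $a$ be a maximizer in (1), and put $v=U(a)^l$. Since $A(a)\ge\alpha_*(1-2U_*^l)>A(1.45)$, we have $a\in[a_*,1.45]$. Hence $aD\ge0.40$ and $lv\le15(0.5063)^{15}<5.53\times10^{-4}$.

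Take $u=U(a)(1+3v)$, so that $u^l\le1.0017v$. After division by $aD$, the left side of (II) is at least $1+1.99v$. For $\alpha\le0.27$, the right side is at most
$$1+\frac{1.0017v}{0.40}\Big(0.27+\frac1{5\cdot1.38\cdot0.40}\Big)<1+1.6v .$$

For $\alpha\le0.268$, (I) holds with $\bar q=1$, because $A(a)>0.2682$. For $0.268\le\alpha\le0.27$, (III) holds because its left side is below $10^{-4}$, and $e^{-1/\alpha}/(4\pi)>0.0019$. Therefore
$$\frac{\bar q\,u^l}{1-u^l}\le0.9999\,\frac v{1-v}.$$
Condition (I) then holds up to $\alpha=A(a)/(1+1.9998\,v/(1-v))$. This is strictly larger than $\alpha_l^{\rm M}=A(a)/(1+2v/(1-v))$.

**Theorem 2.** For $\alpha\le1/5$ it suffices to take $l=3$ and to check (I) with $\bar q=1$. Put
$$c=5-2.09^2=0.6319,\qquad a^2=1/\alpha-c,\qquad u=1.1\,aD(a).$$
Then $a\ge2.09$, $M\ge0.963$ and $u\le0.207$. Condition (I) is equivalent to
$$(a^2+c)(1-M^2+a^2D^2)+\frac{2a^2u^3}{1-u^3}\le c .$$
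Logarithmic differentiation, with $D\ge a(1-M)$, shows that each term on the left decreases for $a\ge2.09$. At $a=2.09$ the sum is less than $0.62$.

After division by $u$, the left side of (II) exceeds $0.95$ and the right side is below $0.94$. Finally, $U_0\ge e^{-c/2}aD>0.66u$, while $u^2/(1-u^3)<0.21u$. This gives (III).

For $l\ge5$ and $0.2\le\alpha\le0.255$, use the row $l=5$ of the table. There $u^4/(1-u^5)<0.04<U_0/3$.

## Appendix C: The expansion for long cycles

**Proof of Lemma 3.** We first choose the constants. Let $\psi(a)=D(f_\alpha(a))/\sqrt{\alpha+D(a)^2}$. If $f_\alpha(a)\ge a$, then $\psi(a)<1$ because $D$ decreases. Otherwise, with $f=f_\alpha(a)>0$, we have $\psi(a)=fD(f)/M(a)\le U(f)<1$.

By compactness, $\psi\le\zeta_0$ for some $\zeta_0\in[1/2,1)$, uniformly in $0\le a\le\sqrt{2/\alpha_0}$ and $\alpha\in[\alpha_0,1]$. Choose $z>1$ and $\zeta$ with $z\zeta_0<\zeta<1$.

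Suppose that $|Y_t|\le\iota\le\iota_t$, $\iota^2\le\alpha_0/4$ and $\tau_t^2\in[\alpha_0/2,2]$. Lemma 1(c) then gives $e_{t+1}\ge w(2)P(|X|\le\iota)\ge c_0\iota$, where $c_0>0$ depends only on $\alpha_0$. Fix $\iota=\min\{\sqrt{\alpha_0}/2,\ c_0\alpha_0\}$.

The three bounds of the lemma hold at time $0$. Assume them up to time $t$, with the norm restricted to these rows. The corresponding rows of $\Gamma$ have norm $O(\zeta^l)$. Also $2p_t\le\iota^{-1}$ and $|p_t'|\le\iota^{-2}$. Then (11) follows from $|Y_t|\le\gamma_t$ and the identities
$$G(t+1,t)=2Ep_t(-Y_t),\qquad 2Ep_t(0)=D(a_t)/\tau_t .$$

A positive field at a time $s<t$ increases $Y_t$ by a nonnegative $\mathcal F_{t-1}$-measurable amount. It therefore increases $E\sigma_{t+1}$ by at most $\iota^{-1}$ times the increase of $EY_t$. This proves (12).

Consequently $d_{t+1}=G(t+1,t)\tau_t+O(\zeta^l)=D(a_t)+O(\zeta^l)$. Now (7) and (11) give (13), and hence the bounds on $\tau_{t+1}$. For large $l$ we have $\gamma_t\le\iota$, so $\iota_{t+1}^2\ge\alpha c_0\iota\ge\iota^2$.

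Finally, row $t+1$ of $G$ has weighted sum $zD(a_t)/\tau_t+O(\zeta^l)$. For $t=0$, $D(a_0)/\tau_0=a_0D(a_0)<1/2$. For $t\ge1$, (13) at time $t-1$ gives $D(a_t)/\tau_t=\psi(a_{t-1})+O(\zeta^l)$. The weighted sum is thus at most $z\zeta_0+O(\zeta^l)\le\zeta$. No constant depends on $t$, so the induction closes. ∎

**Proof of Lemma 4.** Use Lemma 3 with $\alpha_0=A(a)/2$. Functions written without an argument are evaluated at $a$.

*The kernels.* By Lemma 2(a), $m_s\ge M(a-\eta)$ for $s\le t$. Hence $D(a_s)/\tau_s=a_sD(a_s)/m_s\le U+O(\eta)$. By (11) and (12), all rows of $G$ up to $t+1$ have sum at most $U+O(\eta)$.

For $t-3l<s\le t$, (13) gives $\tau_s=M/a+O(\eta)$, and so $G(s+1,s)=U+O(\eta)$. The entries of $G$ are nonnegative and $l\eta\to0$. Therefore $\gamma_t=O(v)$, and the product of consecutive one-step responses carries almost all the weight:
$$\Gamma(t,t+1-l)=Av/U+o(v),\qquad (G\Gamma)(t+1,t+1-l)=Av+o(v).\tag{15}$$
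The remaining entries in each of these two rows have sum $o(v)$.

*The correlation over one period.* For $t-l\le s\le t$, let $r_s$ be the correlation coefficient of $\phi_s$ and $\phi_{s-l}$. By (11), $C(s+1,s+1-l)=Q(r_s)+O(\eta)$. Since $Aa^2/M^2=1-U^2$, equations (6) and (12) give, for $s<t$,
$$r_{s+1}=(1-U^2)Q(r_s)+U^2r_s+O(\eta).$$
Moreover $1-r_s^2\ge\iota^2/2$, so $r_s$ stays away from $1$.

Without the error term, this map is continuous and increasing. Its iterates converge to $q$ uniformly on compact subsets of $[-1,1)$. Compare the last $k$ steps with $k$ exact iterates, and let $l\to\infty$ and then $k\to\infty$. This gives
$$r_t=q+o(1),\qquad C(t+1,t+1-l)=q+o(1).\tag{16}$$

*The overlap.* By (11) and (15), $Y_t=(Av/U)\operatorname{sgn}x_{t-l}+o(v)$ in $L^1$. Hence
$$\delta:=m_{t+1}-M(a_t)=2E\int_{-Y_t}^0p_t(y)\,dy=\frac{Av}U\,2E[p_t(0)\operatorname{sgn}x_{t-l}]+o(v).$$
Gaussian conditioning on $x_t=0$ gives
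$$2E[p_t(0)\operatorname{sgn}x_{t-l}]=\frac{D(a_t)}{\tau_t}\,M\Big(\frac{a_{t-l}-r_ta_t}{\sqrt{1-r_t^2}}\Big)=Ub+o(1).$$
Thus $\delta=Abv+o(v)$.

*The noise.* Put $g=\phi_t/\tau_t$. The event $\sigma_{t+1}\ne\operatorname{sgn}x_t$ has probability $O(v)$, and on it $g=-a_t+O(v)$. Therefore
$$E[g\sigma_{t+1}]=D(a_t)-a_t\delta+O(v^2).$$
By (8), this is the component of $(G\phi)_{t+1}$ along $g$. By (12), the orthogonal component has norm $O(v)$. So $d_{t+1}^2=D(a_t)^2-2aD\delta+o(v)$. With (7), (15) and (16),
$$\tau_{t+1}^2=\alpha+D(a_t)^2-2aD\delta+2Aqv+o(v).$$
Finally, $a_{t+1}=f_{\alpha'}(a_t)$ holds for
$$\alpha'=\tau_{t+1}^2\frac{M(a_t)^2}{m_{t+1}^2}-D(a_t)^2=\alpha+2Aqv-2\delta\Big(aD+\frac M{a^2}\Big)+o(v).$$
By (14), this equals $\alpha+2A\lambda v+o(v)$. ∎
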